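\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\kcal}{\mathcal{K}}
\numberwithin{equation}{section}

\title{The Breakdown Time of Stochastic Gradient Descent\\ for Shallow Neural Networks}
\author{Claude}
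\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability-based risk bounds for shallow neural networks demand the same width for gradient descent (GD) and stochastic gradient descent (SGD), and this width grows with the number of iterations $T$. We ask what happens when training outlasts the width, and find that the two methods behave very differently. Suppose that noiseless labels come from a network of width $m$ within distance $R$ of the initialization, where $1\le R\le m^{1/4}$. Fix any sufficiently small step size. For $T\le cm/R^2$, the average population risk of SGD is $O(R^2/T)$. We prove that for $T\ge Cm/R^2$ the risk of SGD on a tanh network can be of order $m$, the largest order that any such network can have. This happens with high probability, from an initial risk of at most $R^4/m$, and with arbitrarily many samples, although no update increases the loss of the sampled example. On the same data, the risk of GD stays below $R^4/m$ forever. The proof embeds in the network an order-preserving ratchet, which rare examples drive towards larger and larger losses.
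\end{abstract}

\section{Introduction}

Algorithmic stability gives risk bounds for shallow neural networks (SNNs) without passing through a kernel. Let $m$ be the width, $\eta$ the step size and $T$ the number of iterations. Richards and Kuzborskij \cite{rk} obtained such bounds for gradient descent (GD) when $m\gtrsim(\eta T)^5$. Lei, Jin and Ying \cite{ljy} reduced the requirement to $m\gtrsim(\eta T)^3$ and showed that stochastic gradient descent (SGD) attains the same rates at the same width. For instance, if $n$ noiseless labels come from a network at bounded distance from the initialization, then SGD with a constant step size has risk $O(1/n)$ after $T\asymp n$ steps, provided that $m\gtrsim T^3$.

There is one asymmetry in their analysis. GD decreases the training error at every step, and as a result it moves at most $O(\sqrt{\eta T})$ from its initialization, whatever the width. SGD lacks this monotonicity, and \cite[Lemma C.1]{ljy} uses overparameterization merely to recover the same crude bound. This looks like a technicality. The step size is so small that each update is a descent step for the sampled example, and without label noise all examples share a minimizer. For convex losses, these two facts imply that SGD never moves away from that minimizer. One would therefore expect a network that is too narrow to stop improving, and nothing worse. We test this expectation.

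\begin{quote}
\centering\emph{Can SGD, with a small step size and unlimited noiseless data, ruin a network that already fits the data? If so, how long does it take?}
\end{quote}

It can, and we determine the order of the time needed. Let $R\in[1,m^{1/4}]$ bound the distance from the initialization to the network that generates the labels.

\begin{enumerate}[1.]
\item For every small step size and every large width, we construct a noiseless problem for tanh networks on which SGD raises the risk from at most $R^4/m$ to order $m$ within $O(m/R^2)$ steps. The risk is then of order $m$ with high probability at each time up to a prescribed horizon, which may be exponentially long. The result covers the standard Gaussian initialization in high dimension, with the data distribution chosen after the initialization.

\item Both the time and the size of this breakdown are optimal up to constants depending on the step size. No network has risk above $2m$, and SGD has average risk $O(R^2/(\eta T))$ as long as $m\ge 2\eta TR^2$. For $R=1$, changing $T$ by a constant factor thus changes the worst-case risk from $O(1/m)$ to $\Theta(m)$.

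\item GD has no breakdown. Its training error is $O(R^2/(\eta T)+R^4/m)$ for all $m$ and $T$, and on our problems its population risk never exceeds $R^4/m$. For $R=1$, the risks of the two methods differ by a factor of order at least $m^2$, with the same data, initialization and step size.
\end{enumerate}

Section \ref{sec:work} reviews earlier work and Section \ref{sec:setup} fixes the setting. The results are stated in Section \ref{sec:main}, the construction is explained in Section \ref{sec:idea}, and Section \ref{sec:conc} lists open problems. Complete proofs are in the appendices.

\section{Related Work}\label{sec:work}

Two lines of research are relevant: guarantees for gradient methods, and examples in which SGD fails.

\smallskip
\noindent\textbf{Risk bounds for gradient methods}. The analyses of SNNs in \cite{rk,ljy} build on the stability theory of \cite{hrs,ly}. Wang et al.\ \cite{wang} extended the results for GD to other scalings and to three layers, with the same cubic width for the scaling considered here. For the logistic loss on separable data, polylogarithmic width suffices \cite{jt,tt}. Under source conditions for the tangent kernel, minimax rates are known for sufficiently wide shallow and deep networks \cite{nm,zhou}. Liu et al.\ \cite{liu} proved fast convergence of SGD for wide interpolating networks. These are all sufficient conditions, and they do not describe what SGD does when the width is too small. For smooth convex losses with a common minimizer there is no time limit: the last iterate of constant-step SGD has excess risk $\widetilde O(1/T)$ for all $T$ \cite{sk}. Our upper bounds are short variants of the near-convexity arguments in \cite{rk,ljy,tt,liu}. We include them to show that the lower bound, which is our main result, is sharp.

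\smallskip
\noindent\textbf{Failures of SGD}. SGD leaves a minimizer when the step size violates a linear stability condition \cite{wme,mm}, and overshooting on individual batches produces loss spikes \cite{zhu,gh}. Our step sizes exclude both mechanisms at every point of the parameter space. Ziyin et al.\ \cite{ziyin} constructed low-dimensional objectives on which multiplicative noise makes SGD converge to a local maximum. Zhao et al.\ \cite{zhao} showed that SGD on a two-unit ReLU network can remain near a saddle that gradient flow escapes, because the inputs that would free it are rare. These are the closest separations we know. In them, SGD is captured by a stationary point that the deterministic method would leave. In ours, SGD starts next to a common minimizer of all the losses and climbs to the largest possible order of risk, at a time determined by the width. It is known that SGD can circulate out of equilibrium \cite{cs} and that its long-run distribution need not favor global minima \cite{aims}. The idea of turning fluctuations into uphill motion comes from ratchets in statistical physics \cite{reimann}, and our comparison arguments are in the spirit of monotone random systems \cite{chueshov}.

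\section{Problem Setup}\label{sec:setup}

We use the model of \cite{ljy}, with its constants normalized to one. An SNN of width $m$ is a function
\[
f_{\bW}(\bx)=\sum_{k=1}^m\mu_k\sigma(\langle\bw_k,\bx\rangle),\qquad \bW=(\bw_1,\ldots,\bw_m)\in\rbb^{d\times m},
\]
where the output weights $\mu_k\in\{\pm m^{-1/2}\}$ are fixed. The loss on $\bz=(\bx,y)$ is $\ell(\bW;\bz)=\frac12(f_\bW(\bx)-y)^2$. Given a distribution $P$ and an i.i.d.\ sample $S=\{\bz_1,\ldots,\bz_n\}$ from it, the population and empirical risks are
\[
L(\bW)=\ebb_{\bz\sim P}[\ell(\bW;\bz)],\qquad L_S(\bW)=\frac1n\sum_{i=1}^n\ell(\bW;\bz_i).
\]
We write $\|\cdot\|_2$ for the Euclidean and Frobenius norms.

\begin{definition}[GD and SGD]
Starting from a fixed $\bW_0$, GD iterates $\bW_{t+1}=\bW_t-\eta\nabla L_S(\bW_t)$. SGD iterates $\bW_{t+1}=\bW_t-\eta\nabla\ell(\bW_t;\bz_{i_t})$, where the indices $i_t$ are independent and uniform on $\{1,\ldots,n\}$.
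\end{definition}

\begin{assumption}[Activation]\label{ass:act}
The function $\sigma$ is twice continuously differentiable, and $|\sigma|,|\sigma'|,|\sigma''|\le1$.
\end{assumption}

\begin{assumption}[Noiseless data and a nearby teacher]\label{ass:real}
There is a matrix $\bW^*$ with $\|\bW^*-\bW_0\|_2\le R$ such that, almost surely, $y=f_{\bW^*}(\bx)$, $\|\bx\|_2\le1$, $|y|\le1$ and $\ell(\bW_0;\bz)\le1$.
\end{assumption}

Assumption \ref{ass:act} holds for $\tanh$. For bounded $R$, Assumption \ref{ass:real} is the most favorable case treated in \cite{ljy}, namely low noise with regularity exponent one. The Hessian of $\bW\mapsto f_\bW(\bx)$ is block diagonal, and we have
\begin{equation}\label{basic}
|f_\bW(\bx)|\le\sqrt m,\qquad\|\nabla f_\bW(\bx)\|_2\le1,\qquad\|\nabla^2f_\bW(\bx)\|_{\mathrm{op}}\le m^{-1/2}.
\end{equation}
Hence $\ell(\cdot;\bz)$ is at most $2m$ and its gradient is $3$-Lipschitz on all of $\rbb^{d\times m}$. We always take $0<\eta\le1/6$, which meets the step size condition of \cite{ljy}. A GD step then never increases $L_S$, and an SGD step never increases the loss of the sampled example.

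\section{Main Results}\label{sec:main}

Table \ref{tab} compares the results when $R=1$ and $\eta$ is a constant.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Width & Risk & Reference\\\hline
GD, SGD & $m\gtrsim T^3$ & $O(1/T)$ & \cite{ljy}\\\hline
GD & any & $O(1/T+1/m)$, empirical & Theorem \ref{thm:gd}\\\hline
SGD & $m\ge2\eta T$ & $O(1/T)$ & Theorem \ref{thm:safe}\\\hline
SGD & $\max\{C,\log T\}\le m\le cT$ & $\Theta(m)$ in the worst case & Theorem \ref{thm:main}\\\hline
\end{tabular}
\caption{Risk bounds for $R=1$ and $n=2T$. The constants depend only on $\eta$. Risks are population risks unless marked, and for SGD they are averaged over the iterates.}\label{tab}
\end{table}

\subsection{Gradient Descent}

For GD, a small width only limits the training accuracy that can be guaranteed. The next theorem is proved in Appendix \ref{app:gd}.

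\begin{theorem}[Optimization Error at Every Width]\label{thm:gd}
Under Assumptions \ref{ass:act} and \ref{ass:real}, GD satisfies, for all $m,n,T\ge1$,
\[
L_S(\bW_T)\le\frac{2R^2}{\eta T}+\frac{8R^4}{m}.
\]
\end{theorem}

\subsection{Stochastic Gradient Descent}

For $m/(2\eta R^2)$ steps, SGD behaves as it would on a convex problem. The proofs for this subsection are in Appendix \ref{app:sgd}.

\begin{theorem}[Before the Breakdown]\label{thm:safe}
Suppose that Assumptions \ref{ass:act} and \ref{ass:real} hold and $m\ge2\eta TR^2$. For every sequence of indices, SGD satisfies $\|\bW_t-\bW^*\|_2^2\le2R^2$ and $L(\bW_t)\le R^2$ for all $t\le T$. If also $n\ge2T$, then
\[
\frac1T\sum_{t=0}^{T-1}\ebb[L(\bW_t)]\le\frac{4R^2}{\eta T}.
\]
\end{theorem}

Our main theorem shows that, a constant factor later, the risk can be as large as possible.

\begin{theorem}[Breakdown]\label{thm:main}
Let $\sigma=\tanh$, $\eta\in(0,1/6]$, $\delta\in(0,1/2]$ and $\Gamma=(512/(\eta\delta))^{34}$. Let $m\ge\Gamma$ and $1\le R\le m^{1/4}$, and let $H$ be an integer with
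\[
\Gamma m/R^2\le H\le\exp(m/R^2).
\]
Let the signs of the $\mu_k$ be arbitrary, let $d>m$, and let $\bW_0\in\rbb^{d\times m}$ be any matrix whose smallest singular value is at least $H^8$. Then there is a distribution $P$ on $O(\sqrt{\log m})$ points which satisfies Assumption \ref{ass:real}, has $\ell(\bW_0;\bz)\le R^4/m$ almost surely, and has the following properties for every $n\ge\Gamma m/R^2$.
\begin{enumerate}[(a)]
\item For each integer $t\in[\Gamma m/R^2,H]$, with probability at least $1-\delta$, the SGD iterate satisfies
\[
L(\bW_t)\ge m/\Gamma\qquad\text{and}\qquad L_S(\bW_t)\ge m/\Gamma.
\]
\item With probability at least $1-\delta$, the GD iterates satisfy $L(\bW_t)\le R^4/m$ for all $t\ge0$.
\end{enumerate}
The bound on $L(\bW_t)$ in (a) also holds if SGD draws a fresh example from $P$ at every step.
\end{theorem}

\begin{remark}[Initialization]\label{rem:init}
If $\bW_0$ has independent $N(0,1)$ entries, its smallest singular value is at least $\sqrt d-\sqrt m-u$ with probability at least $1-\exp(-u^2/2)$ \cite[Theorem II.13]{ds}. So for $d\ge9H^{16}$ the theorem applies with probability at least $1-\exp(-d/18)$. This dimension is polynomial in $m$ whenever the horizon is. If we may choose $\bW_0$, then $d=O(\sqrt{\log m})$ is enough (see Appendix \ref{app:embed}). In both cases $P$ depends on $\bW_0$ and on the parameters of the theorem. The result concerns the worst case under the assumptions of \cite{rk,ljy} and makes no claim about typical data. We have not optimized the exponents $34$ and $8$.
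\end{remark}

For $\sigma=\tanh$ and $n=2T$, let $\mathcal E(m,T)$ be the supremum of $\frac1T\sum_{t<T}\ebb[L(\bW_t)]$ for SGD over all $d$, $\bW_0$ and $P$ satisfying Assumption \ref{ass:real}.

\begin{corollary}[Sharp Threshold]\label{cor}
Let $\Gamma=(1024/\eta)^{34}$, $m\ge\Gamma$ and $1\le R\le m^{1/4}$.
\begin{enumerate}[(a)]
\item If $T\le m/(2\eta R^2)$, then $\mathcal E(m,T)\le4R^2/(\eta T)$.
\item If $4\Gamma m/R^2\le T\le\exp(m/R^2)$, then $m/(4\Gamma)\le\mathcal E(m,T)\le2m$.
\end{enumerate}
\end{corollary}

\begin{remark}[Width and training time]
It is asked in \cite{ljy} whether the width can be made independent of $T$. For the training error, and for widths that do not depend on $n$ either, the answer depends on the algorithm. Width $16R^4/\epsilon$ lets GD reach error $\epsilon$ and keep it, while no function of $R,\epsilon,\eta$ does this for SGD. The failure is not overfitting. On the event used in the proof, $L$ and $L_S$ are within a factor of two of each other at every $\bW$.
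\end{remark}

\begin{remark}[Regularity]
The regularity assumption of \cite{ljy} reads $\min_\bW\{L(\bW)+\lambda\|\bW-\bW_0\|_2^2\}\le c_\alpha\lambda^\alpha$ in the noiseless case, with $\alpha\in(0,1]$. Take $R^2=m^{(1-\alpha)/(2-\alpha)}$ in Theorem \ref{thm:main}. The left side is then at most
\[
\min\{R^4/m,\lambda R^2\}\le(R^4/m)^{1-\alpha}(\lambda R^2)^\alpha=\lambda^\alpha.
\]
So for every $\alpha$, the assumption holds with $c_\alpha=1$ on a problem where SGD breaks down after $\Gamma m^{1/(2-\alpha)}$ steps.
\end{remark}

\begin{remark}[The iterate bound]
Suppose that $\ell(\bW_0;\bz)\le1$. Lemma \ref{lem:traj} with $\bU=\bW_0$ gives $\|\bW_T-\bW_0\|_2\le\sqrt{8\eta T}$ for SGD when $m\ge8(\eta T)^2$, which replaces the cubic width in \cite[Lemma C.1]{ljy} by a quadratic one. For constant $\eta$ this is optimal. Take $R=m^{1/4}$ and $T=\lceil\Gamma\sqrt m\rceil$ in Theorem \ref{thm:main}. By \eqref{basic}, for large $m$ and with probability at least $1-\delta$,
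\[
\|\bW_T-\bW_0\|_2\ge\sqrt{2L(\bW_T)}-\sqrt{2L(\bW_0)}\gtrsim\sqrt m\gtrsim T,
\]
with constants depending only on $\Gamma$. SGD can thus travel a distance linear in $T$, whereas GD never travels more than $O(\sqrt T)$.
\end{remark}

\section{Main Idea of the Proof}\label{sec:idea}

\subsection{Upper Bounds}

By Taylor's theorem, one step of either method increases $D_t=\|\bW_t-\bW^*\|_2^2$ by at most $\eta D_t^2/(2m)$. This recursion needs a time of order $m/(\eta R^2)$ to double $D_0=R^2$, which yields Theorem \ref{thm:safe}. For GD, monotonicity preserves the accuracy reached by then, which yields Theorem \ref{thm:gd}. If the recursion held with equality, each further doubling would take half as long as the previous one, and $D_t$ would reach order $m$ only a constant factor later. We must show that SGD can really do this.

\subsection{The Breakdown}

We divide the neurons into groups that move together, so that each group is described by one number, its displacement from the teacher. An example involves at most two groups and saturates all other neurons. The construction has stages of increasing scales $h_1<\cdots<h_J$, from $h_1=R/\sqrt m$ to a constant $h_J$. Stage $j$ has three parts.

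\smallskip
\noindent\textbf{A latch}. Two frequent examples act on two groups $u_j,v_j$. The curves on which they are fitted exactly cross twice, at $(0,0)$ and at $(2h_j,2h_j)$. We call the latch open near the first crossing and closed near the second. A closed latch resists a pull of order $h_j^3$ per step. This is where nonconvexity is used.

\smallskip
\noindent\textbf{A lever}. A third frequent example depends weakly on $v_j$ and much more weakly on another group $a_j$. While the latch is closed, this example can only be fitted by moving $a_j$ a long way. Its pull on $v_j$ is too weak to open the latch.

\smallskip
\noindent\textbf{A kick}. A rare example asks for $u_{j+1}=a_j$. Its residual grows while the lever moves $a_j$, and SGD does not notice, because the example is not being drawn. When it is finally drawn, one small step moves $u_{j+1}$ far enough to close latch $j+1$. GD applies the same force a little at every step, and the open latch absorbs it.

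\smallskip
Initially only the first latch is closed. Each stage then closes the next, and the last lever, which has no group $a_J$ to move, is left with a residual of order $\sqrt m$.

Two features make this picture into a proof with sharp orders. First, the groups lie on a path with alternating output signs, so that every update preserves the coordinatewise order. We therefore need only lower bounds, and the complicated effects of earlier kicks can be discarded. Second, stage $j$ receives a share proportional to $2^{-\min\{j-1,J-j\}}$ of the neurons and of the probability. The first stage determines the time and the last determines the risk, and both get a constant share. This avoids logarithmic losses.

\section{Conclusion}\label{sec:conc}

We have shown that constant-step SGD on noiseless data is safe for $\Theta(m/R^2)$ steps in the worst case, after which its risk can reach order $m$. GD has no such time limit for its training error. The role of overparameterization therefore differs between the two methods, even though their known rates agree.

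Several questions remain. The dependence of the breakdown time on $\eta$ is known only up to a polynomial. Smoothness gives $\ebb[L_S(\bW_{t+1})]\le(1+3\eta^2)\ebb[L_S(\bW_t)]$, so steps of order $T^{-1/2}$ are safe at every width, while Theorem \ref{thm:main} applies to steps $T^{-c}$ with small $c$. We do not know the critical exponent. Our construction also needs examples of probability about $R^2/m$, so it says nothing about training sets much smaller than $m/R^2$. Finally, it is open whether a breakdown can occur when the distribution is chosen independently of a random initialization.

\appendix
\numberwithin{theorem}{section}

\section{Lemmas}

The first lemma treats both methods at once. Put $\ell_t=L_S(\bW_t)$ for GD and $\ell_t=\ell(\bW_t;\bz_{i_t})$ for SGD.

\begin{lemma}\label{lem:traj}
Suppose that Assumption \ref{ass:act} holds, and that $\|\bx_i\|_2\le1$ and $\ell(\bU;\bz_i)\le\epsilon$ for all $i$. If $D\ge\|\bW_0-\bU\|_2^2+4\eta T\epsilon$ and $m\ge2\eta TD$, then
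\[
\|\bW_t-\bU\|_2^2+\eta\sum_{s<t}\ell_s\le2D\qquad\text{for all }t\le T.
\]
\end{lemma}
\begin{proof}
Fix $\bW$ and $\bz\in S$. Write $r=f_\bW(\bx)-y$ and $\langle\nabla f_\bW(\bx),\bW-\bU\rangle=r+q$. Taylor's theorem and \eqref{basic} give $|q|\le\sqrt{2\epsilon}+\|\bW-\bU\|_2^2/(2\sqrt m)$. Since $-2rq\le r^2+q^2$ and $\eta\le1/2$,
\begin{align*}
\|\bW-\eta\nabla\ell(\bW;\bz)-\bU\|_2^2&\le\|\bW-\bU\|_2^2-2\eta r(r+q)+\eta^2r^2\\
&\le\|\bW-\bU\|_2^2-\eta\ell(\bW;\bz)+4\eta\epsilon+\frac{\eta}{2m}\|\bW-\bU\|_2^4.
\end{align*}
By convexity of the squared norm, the resulting inequality also holds with $L_S$ in place of $\ell(\cdot;\bz)$. Suppose that the claim holds before time $t$. Summing over $s<t$ bounds its left side at time $t$ by $D+\eta T(2D)^2/(2m)\le2D$.
\end{proof}

The second lemma is an instance of Chebyshev's inequality.

\begin{lemma}\label{lem:bin}
A binomial variable $B$ with mean $\lambda>0$ satisfies $\pbb(|B-\lambda|>\lambda/2)\le4/\lambda$.
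\end{lemma}

\section{Proofs on Gradient Descent}\label{app:gd}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
Let $T_0=\lfloor m/(2\eta R^2)\rfloor$, and recall that $L_S(\bW_t)$ is nonincreasing. If $T_0=0$, then $m<R^2$, and \eqref{basic} gives $L_S(\bW_T)\le L_S(\bW_0)\le R^2/2\le R^4/m$. Otherwise $T_0\ge m/(4\eta R^2)$. Apply Lemma \ref{lem:traj} with $\bU=\bW^*$, $\epsilon=0$, $D=R^2$ and horizon $\min\{T,T_0\}$ to obtain
\[
L_S(\bW_T)\le\frac{2R^2}{\eta\min\{T,T_0\}}\le\frac{2R^2}{\eta T}+\frac{8R^4}m.\qedhere
\]
\end{proof}

\section{Proofs on Stochastic Gradient Descent}\label{app:sgd}

\subsection{The Bound Before the Breakdown}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
Lemma \ref{lem:traj} with $\bU=\bW^*$, $\epsilon=0$ and $D=R^2$ gives $\|\bW_t-\bW^*\|_2^2\le2R^2$ and $\sum_{t<T}\ell_t\le2R^2/\eta$. By \eqref{basic}, $L(\bW_t)\le\frac12\|\bW_t-\bW^*\|_2^2\le R^2$.

Let $E_t$ be the event that $i_t\notin\{i_0,\ldots,i_{t-1}\}$. Given indices for which $E_t$ holds, $\bz_{i_t}$ is independent of $\bW_t$. Given $S$ and the earlier indices, $E_t$ has probability at least $1-t/n\ge1/2$. Therefore $\ebb[\ell_t]\ge\ebb[\mathbf 1_{E_t}L(\bW_t)]\ge\frac12\ebb[L(\bW_t)]$, and summing over $t<T$ finishes the proof.
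\end{proof}

\subsection{An Order-Preserving Chain}

From here on we work under the hypotheses of Theorem \ref{thm:main}. We first study a low-dimensional system, and realize it by the network in Appendix \ref{app:embed}.

\smallskip
\noindent\textbf{Parameters}. Let $\gamma$ be the largest integer power of two that is at most $\eta\delta/256$. Then
\[
\gamma\le2^{-12},\qquad\gamma\le\eta/512,\qquad64\gamma\le\delta,\qquad\gamma^{-34}\le\Gamma.
\]
For an integer $J\ge2$ and $1\le j\le J$, put $\gamma_j=\gamma\,2^{-\min\{j-1,J-j\}}$. Thus $\gamma_1=\gamma_J=\gamma$, consecutive $\gamma_j$ differ by a factor of at most two, and $\sum_j\gamma_j\le4\gamma$. We choose $J$ and $A\in[3,9]$ so that the scales
\[
h_J=\gamma^3,\qquad h_j=\gamma_j^Ah_{j+1}\quad(j<J)
\]
satisfy $h_1=R/\sqrt m$. To see that this is possible, let
\[
Q_J=\sum_{j<J}\log_2(1/\gamma_j)=(J-1)\log_2(1/\gamma)+\lfloor(J-1)^2/4\rfloor.
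\]
We need $AQ_J=\log_2(\gamma^3\sqrt m/R)$. The right side is at least $3Q_2$, because $R/\sqrt m\le m^{-1/4}\le\gamma^6$. Take the largest $J$ for which it is at least $3Q_J$. Since $Q_{J+1}\le3Q_J$, this gives $A\in[3,9]$. It also gives $J=O(\sqrt{\log m})$.

Define $\nu_j=\lceil\gamma_jm\rceil/m$, $N_j=\gamma_j^{-31}\lceil h_j^{-2}\rceil$ and $\zeta=H^{-2}$. As $H\ge\Gamma h_1^{-2}\ge\Gamma\sqrt m$, we have
\begin{equation}\label{par1}
m^{-1/2}\le h_j\le\gamma_j^3,\qquad\gamma_j\le\nu_j\le2\gamma_j,\qquad H\zeta\le h_j/20,\qquad 2N_1/\gamma^2\le\Gamma m/R^2.
\end{equation}
Moreover, for $j<J$,
\begin{equation}\label{par2}
N_j\ge4N_{j+1}/\gamma_{j+1}^2,\qquad N_j/\gamma_j^2\le\exp(h_{j+1}^{-2}).
\end{equation}
The first inequality follows from $N_j\ge\gamma_j^{-37}h_{j+1}^{-2}\ge2^{-38}\gamma_{j+1}^{-6}N_{j+1}$. The second follows from $N_j/\gamma_j^2\le2\gamma_j^{-51}h_{j+1}^{-2}\le2^{52}h_{j+1}^{-19}$ and $h_{j+1}\le2^{-36}$.

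\smallskip
\noindent\textbf{The chain}. Consider a path with nodes
\[
u_1,\ v_1,\ a_1,\ u_2,\ v_2,\ a_2,\ \ldots,\ a_{J-1},\ u_J,\ v_J.
\]
Give the nodes $g$ signs $\varepsilon_g=\pm1$ that alternate along the path. The mass $\nu(g)$ equals $\nu_j$ for $g\in\{a_{j-1},u_j,v_j\}$. The total mass is at most $24\gamma\le1/4$. A state is a real vector $\theta=(\theta_g)$, and we use the name of a node also for its coordinate.

Put $\sigma_b(z)=\sigma(z+b)-\sigma(b)$ and $\sigma_\infty\equiv0$. Define $b_j,b_j'>0$ by
\[
\sigma'(b_j)=h_j/10,\qquad\sigma'(b_j')=\gamma_j^{12}h_j.
\]
Since $\sigma'$ decreases on $[0,\infty)$ and $|(\log\sigma')'|\le2$,
\begin{equation}\label{slope}
\sigma'(b)/2\le\sigma_b'(z)\le\sigma'(b)\qquad\text{for }b\ge0,\ 0\le z\le1/4.
\end{equation}
There are $4J$ examples $e$. Each has a probability $p_e$ and an offset $b_{e,g}$ for every node. All offsets not listed below are $\infty$.
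\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Example & Nodes & Offsets & $p_e$\\\hline
latch $j$, first example ($j\le J$) & $u_j,\ v_j$ & $1-h_j,\ -1-h_j$ & $\gamma_j$\\
latch $j$, second example ($j\le J$) & $u_j,\ v_j$ & $-1-h_j,\ 1-h_j$ & $\gamma_j$\\
lever $j$ ($j<J$) & $v_j,\ a_j$ & $b_j,\ b_j'$ & $\gamma_j^5$\\
lever $J$ & $v_J$ & $b_J$ & $\gamma_J^5$\\
kick $j$ ($j<J$) & $a_j,\ u_{j+1}$ & $0,\ 0$ & $\gamma_j/N_j$\\
idle & none & none & the rest ($\ge1/2$)\\\hline
\end{tabular}
\end{center}
The residual and the update map of an example are
\[
r_e(\theta)=\sum_g\varepsilon_g\nu(g)\sigma_{b_{e,g}}(\theta_g),\qquad
F_e(\theta)_g=\theta_g-\eta\,\varepsilon_g\,r_e(\theta)\,\sigma_{b_{e,g}}'(\theta_g).
\]
Thus $F_e$ changes only the listed nodes, in a way that depends only on them. Inequalities between vectors are coordinatewise, and $\|\theta\|_\nu^2=\sum_g\nu(g)\theta_g^2$.

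\begin{lemma}[Monotonicity]\label{lem:mono}
If $\theta\le\theta'$, then $F_e(\theta)\le F_e(\theta')$. Moreover, $F_e$ is $2$-Lipschitz for $\|\cdot\|_\infty$, and $\|F_e(\theta)\|_\nu\le\|\theta\|_\nu+\|\theta\|_\nu^3$.
\end{lemma}
\begin{proof}
We have $|r_e|\le1$, so the diagonal entries of the Jacobian of $F_e$ lie in $[1-2\eta,1+\eta]$. The off-diagonal entry $(g,g')$ is $-\eta\varepsilon_g\varepsilon_{g'}\nu(g')\sigma'_{b_{e,g}}(\theta_g)\sigma'_{b_{e,g'}}(\theta_{g'})$. It vanishes unless $g,g'$ are the two nodes of $e$. These are adjacent and have opposite signs, so the entry lies in $[0,\eta]$. This proves the first two claims.

By Taylor's theorem, $|z\sigma_b'(z)-\sigma_b(z)|\le z^2/2$. With $r=r_e(\theta)$, it follows that
\[
\|F_e(\theta)\|_\nu^2\le\|\theta\|_\nu^2-2\eta r^2+\eta|r|\|\theta\|_\nu^2+\eta^2r^2\le\|\theta\|_\nu^2+\|\theta\|_\nu^4,
\]
which implies the third.
\end{proof}

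Given draws $e_0,\ldots,e_{H-1}$, we call $\theta(0),\ldots,\theta(H)$ an \emph{upper orbit} if all its states are nonnegative and
\[
\theta(s+1)\ge F_{e_s}(\theta(s))-\zeta\mathbf 1\qquad(s<H).
\]
The slack $\zeta$ will absorb the difference between the chain and the network.

\subsection{Analysis of a Latch}

Fix $j$ and write $h=h_j$, $\beta=\eta\nu_j$, $\phi=\sigma_{1-h}$ and $\psi=\sigma_{-1-h}$. Then $\phi'(z)=\sigma'(1+z-h)$ and $\psi'(z)=\sigma'(1-z+h)$. On $[0.95,1.05]$ we have $1/3\le\sigma'\le1/2$ and $-1\le\sigma''\le-1/2$. Hence, for $u,v\in[-h,8h]$,
\begin{equation}\label{latch1}
\phi'(u),\psi'(u)\in[1/3,1/2],\qquad\psi'(v)-\phi'(u)\ge(u+v-2h)/2\quad\text{if }u+v\ge2h.
\end{equation}
The function $q=\phi-\psi$ vanishes at $0$ and, since $\sigma$ is odd, at $2h$. Also $q''\in[-2,-1]$ on $[0,2h]$. Therefore
\begin{equation}\label{latch2}
z(2h-z)/2\le q(z)\le z(2h-z)\qquad(0\le z\le2h).
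\end{equation}
Put $\rho_1=\phi(u)-\psi(v)$ and $\rho_2=\phi(v)-\psi(u)$. The two examples of latch $j$ map $(u,v)=(u_j,v_j)$ to
\begin{equation}\label{latch3}
\big(u-\beta\rho_1\phi'(u),\ v+\beta\rho_1\psi'(v)\big)\qquad\text{and}\qquad\big(u+\beta\rho_2\psi'(u),\ v-\beta\rho_2\phi'(v)\big),
\end{equation}
respectively. Let $\kcal=\{(u,v)\in[0,2h]^2:\rho_1\ge0,\ \rho_2\ge0\}$ be the lens between their zero curves, and let $\Delta=\beta h^3/20$.

\begin{lemma}[Geometry]\label{lem:lens}
Let $(u,v)\in\kcal$.
\begin{enumerate}[(a)]
\item If $c\ge0$ and $u+v-2c\ge2h$, then $(u-c,v-c)\in\kcal$.
\item If $2.4h\le u+v\le3h$, then $u,v\in[1.1h,1.6h]$. In this case both maps in \eqref{latch3} send $(u,v)$ into $\kcal$, neither decreases $u+v$, and at least one increases $u+v$ by $\Delta$ or more.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Along the segment, both coordinates are at most $2h$ and their sum is at least $2h$, so they are nonnegative. By \eqref{latch1}, $\rho_1$ and $\rho_2$ are nondecreasing in $c$.

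(b) If $v\ge u$, then $(v-u)/3\le\psi(v)-\psi(u)\le q(u)\le h^2$. By symmetry $|u-v|\le3h^2$, which gives $u,v\in[1.1h,1.6h]$. By \eqref{latch2}, $\rho_1+\rho_2=q(u)+q(v)\in[h^2/2,2h^2]$. The $i$-th map moves each coordinate by at most $\beta\rho_i/2\le h^2$, so its image is in $[0,2h]^2$. It decreases $\rho_i$ by at most $\beta\rho_i/2$ and does not decrease the other residual, so its image is in $\kcal$. By \eqref{latch1}, it increases $u+v$ by at least $\beta\rho_ih/5$. Finally, $\max\{\rho_1,\rho_2\}\ge h^2/4$.
\end{proof}

Call a sequence of draws \emph{$j$-quiet} if the draws are i.i.d., each example of latch $j$ has probability at least $\gamma_j/2$, lever $j$ has probability at most $4\gamma_j^5$, and (when $j\ge2$) kick $j-1$ has probability zero. Among such draws, only latch $j$ and lever $j$ act on $u_j$ or $v_j$. The events in the next two lemmas depend only on $e_{s_0},\ldots,e_{t-1}$.

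\begin{lemma}[A Closed Latch Holds]\label{lem:hold}
Let $s_0\le t\le H$ with $t-s_0\le\exp(h^{-2})$, and let $e_{s_0},\ldots,e_{t-1}$ be $j$-quiet. With probability at least $1-\gamma_j$, every upper orbit with $u_j(s_0),v_j(s_0)\ge2h$ satisfies $v_j(s)\ge h$ for all $s\in[s_0,t]$.
\end{lemma}
\begin{proof}
Let $K=\lfloor h/(2\Delta)\rfloor$. From the draws alone, we define integers $X_s\ge0$ and points $Z_s\in\kcal$, until $X_s$ first equals $K$, such that the coordinates of $Z_s$ sum to
\begin{equation}\label{sum}
3h-\Delta X_s-2\zeta(s-s_0).
\end{equation}
By \eqref{par1}, this number lies in $[2.4h,3h]$. Start with $X_{s_0}=0$ and $Z_{s_0}=(1.5h,1.5h)$. At time $s$, select by a fixed rule an example of latch $j$ that increases the coordinate sum of $Z_s$ by at least $\Delta$. Set $X_{s+1}=\max\{X_s-1,0\}$ if $e_s$ is this example, $X_{s+1}=X_s+1$ if $e_s$ is lever $j$, and $X_{s+1}=X_s$ otherwise. To obtain $Z_{s+1}$, first apply the corresponding map \eqref{latch3} if $e_s$ belongs to latch $j$, and then subtract $(c,c)$, with $c$ chosen so that \eqref{sum} holds at time $s+1$. By Lemma \ref{lem:lens}, $c\ge\zeta$ and $Z_{s+1}\in\kcal$. If $e_s$ is lever $j$, then $c=\zeta+\Delta/2$.

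We claim that $Z_s\le(u_j(s),v_j(s))$ for every upper orbit in the statement. For draws other than lever $j$, the induction step follows from Lemma \ref{lem:mono} and $c\ge\zeta$. For lever $j$, Lemma \ref{lem:mono} lets us lower $v_j$ to the second coordinate $v\le2h$ of $Z_s$, and $a_j$ (if present) to zero. At that state, by \eqref{slope}, the lever decreases $v$ by
\[
\beta\sigma_{b_j}(v)\sigma'_{b_j}(v)\le2\beta h(h/10)^2\le\Delta/2.
\]
This proves the claim. By Lemma \ref{lem:lens}(b), the conclusion of the lemma holds unless $X_s$ reaches $K$.

Lever $j$ is at most half as likely as the selected example. So the conditional expected increment of $2^{X_s}$ is at most $0$ when $X_s\ge1$, and at most $1$ when $X_s=0$. By optional stopping, $X_s$ reaches $K$ by time $t$ with probability at most $(1+t-s_0)2^{-K}$. Put $Y=1/(\gamma_jh^2)\ge2^{84}$. Since $\beta\le\gamma_j$, we have $K=\lfloor10/(\beta h^2)\rfloor\ge Y$. The probability is therefore at most $(1+\exp(\gamma_jY))2^{-Y}\le1/Y\le\gamma_j$.
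\end{proof}

\begin{lemma}[A Kicked Latch Closes]\label{lem:close}
Let $s_0+\gamma_j^{-4}\le t\le H$ with $t-s_0\le\exp(h^{-2})$, and let $e_{s_0},\ldots,e_{t-1}$ be $j$-quiet. With probability at least $1-6\gamma_j$, every upper orbit with $u_j(s_0)\ge8h$ satisfies $v_j(s)\ge h$ for all $s\in[s_0+\gamma_j^{-4},t]$.
\end{lemma}
\begin{proof}
Let $E$ be the event that the first $\gamma_j^{-4}$ draws do not include lever $j$, and include at least $\gamma_j^{-3}/2\ge19/\beta$ draws from latch $j$. A union bound and Lemma \ref{lem:bin} give $\pbb(E)\ge1-5\gamma_j$.

Start a point $(u,v)$ at $(8h,0)$ at time $s_0$. At each step apply \eqref{latch3} if the draw belongs to latch $j$, and then subtract $(\zeta,\zeta)$. Let $s_1$ be the first time at which $v>2h$, or $s_0+\gamma_j^{-4}$ if that is earlier. On $E$, Lemma \ref{lem:mono} shows that $(u,v)\le(u_j,v_j)$ up to time $s_1$.

We check by induction that $3h\le u\le8h$ and $-h\le v\le3h$ up to time $s_1$. Before $s_1$ we have $v\le2h\le u$ and $h\le u-v\le9h$. Since $\phi(2h)=\psi(2h)$, \eqref{latch1} shows that both $\rho_1$ and $-\rho_2$ lie in $[(u-v)/3,(u-v)/2]$. So either map \eqref{latch3} raises $v$ by an amount in $[\beta h/9,h]$, and lowers $u$ by at most $3/2$ times that amount. The total of these increases is at most $3h+H\zeta$. Hence $u\ge8h-\frac32(3h+H\zeta)-H\zeta\ge3h$, and $v\ge-H\zeta$, which completes the induction.

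After $19/\beta$ or more latch draws we would have $v\ge19h/9-H\zeta>2h$. Thus on $E$ we have $u_j(s_1),v_j(s_1)\ge2h$. Since $s_1$ is a stopping time, the draws from $s_1$ onwards are again $j$-quiet conditionally on the past, and Lemma \ref{lem:hold} applies.
\end{proof}

\subsection{Propagation Along the Chain}

\begin{lemma}[Lever and Kick]\label{lem:kick}
Let $j<J$ and $N_j\le\tau<H$, and suppose that $e_\tau$ is kick $j$. Suppose that at the times in $[\tau-N_j,\tau)$ kick $j$ is never drawn, and lever $j$ is drawn at least $\gamma_j^5N_j/4$ times. Then every upper orbit with $v_j\ge h_j$ at these times satisfies $u_{j+1}(\tau+1)\ge8h_{j+1}$.
\end{lemma}
\begin{proof}
Let $\bar a=h_{j+1}/\gamma_{j+1}^2$. Then $\bar a\le\gamma_{j+1}$ and $\bar a\le4\gamma_j^{-11}h_j$. At a state with $v_j=h_j$ and $a_j=a\in[0,2\bar a]$, \eqref{slope} gives
\[
\nu_j\sigma_{b_j}(h_j)-\nu_{j+1}\sigma_{b_j'}(a)\ge\frac{\gamma_jh_j^2}{20}-4\gamma_j\cdot\gamma_j^{12}h_j\cdot8\gamma_j^{-11}h_j\ge\frac{\gamma_jh_j^2}{40}.
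\]
At such a state, lever $j$ therefore raises $a_j$ by at least
\[
\eta\cdot\frac{\gamma_jh_j^2}{40}\cdot\frac{\gamma_j^{12}h_j}{2}\ge G:=\gamma_j^{14}h_j^3.
\]
By Lemma \ref{lem:mono}, each draw of lever $j$ in the window yields $a_j(s+1)\ge\min\{a_j(s),2\bar a\}+G-\zeta$. Every other draw in the window yields $a_j(s+1)\ge a_j(s)-\zeta$. By induction, after $s$ steps of the window that include $k$ lever draws, $a_j\ge\min\{kG,2\bar a\}-s\zeta$. Since $G\gamma_j^5N_j/4\ge\gamma_j^{-12}h_j/4\ge2\bar a$, we obtain $a_j(\tau)\ge2\bar a-H\zeta\ge\bar a$.

Finally, compare the kick with a kick at the state $(a_j,u_{j+1})=(\bar a,0)$. This gives
\[
u_{j+1}(\tau+1)\ge\eta\nu_{j+1}\sigma(\bar a)-\zeta\ge\frac{\eta h_{j+1}}{2\gamma_{j+1}}-\zeta\ge8h_{j+1}.\qedhere
\]
\end{proof}

Let $\theta^0$ be the state with $u_1=v_1=2h_1$ and all other coordinates zero.

\begin{proposition}\label{prop:chain}
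Let the draws be i.i.d.\ with probabilities $\hat p_e\in[p_e/2,2p_e]$, and let $2N_1/\gamma^2\le t\le H$. With probability at least $1-48\gamma$, every upper orbit starting at $\theta^0$ satisfies $v_J(t)\ge h_J$.
\end{proposition}
\begin{proof}
Put $t_j=t-2N_j/\gamma_j^2$. By \eqref{par2}, $0\le t_1\le\cdots\le t_J$. For $j<J$, let $\tau_j$ be the last time before $t$ at which kick $j$ is drawn. We require the following events.
\begin{enumerate}[(i)]
\item The event of Lemma \ref{lem:hold} holds for latch $1$ with $s_0=0$. The lemma applies because $H\le\exp(h_1^{-2})$, and the failure probability is at most $\gamma_1$.
\item The time $\tau_j$ exists and lies in $[t-N_j/\gamma_j^2,\,t-N_j)$. Kick $j$ has probability between $\gamma_j/(2N_j)$ and $2\gamma_j/N_j$, so this fails with probability at most $\exp(-1/(2\gamma_j))+2\gamma_j\le3\gamma_j$.
\item The draws in $[\tau_j-N_j,\tau_j)$ satisfy the hypotheses of Lemma \ref{lem:kick}. Conditionally on a value of $\tau_j$ as in (ii), these draws are i.i.d.\ with law $\hat p$. By a union bound and Lemma \ref{lem:bin}, the failure probability is at most $2\gamma_j+8/(\gamma_j^5N_j)\le3\gamma_j$.
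\item The event of Lemma \ref{lem:close} holds for latch $j+1$ with $s_0=\tau_j+1$. Conditionally on a value of $\tau_j$ as in (ii), the draws in $(\tau_j,t)$ are i.i.d.\ with the law $\hat p$ conditioned to avoid kick $j$. This multiplies the other probabilities by a factor in $[1,2]$, so the draws are $(j+1)$-quiet. The conditions on $t-s_0$ follow from \eqref{par2}. The failure probability is at most $6\gamma_{j+1}$.
\end{enumerate}
By a union bound, (i) holds and (ii)--(iv) hold for all $j<J$, except with probability $12\sum_j\gamma_j\le48\gamma$.

On this event we show by induction that $v_j\ge h_j$ throughout $[t_j,t]$. For $j=1$ this is (i). Suppose that it holds for some $j<J$. By (ii), the window $[\tau_j-N_j,\tau_j)$ lies in $[t_j,t]$. By (iii) and Lemma \ref{lem:kick}, $u_{j+1}(\tau_j+1)\ge8h_{j+1}$. By (iv), $v_{j+1}\ge h_{j+1}$ from time $\tau_j+1+\gamma_{j+1}^{-4}$ until time $t$. By \eqref{par2}, the former time is at most $t-N_j+N_{j+1}\le t_{j+1}$.
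\end{proof}

\subsection{Realizing the Chain by a Network}\label{app:embed}

Choose disjoint groups $I_g$ of $m\nu(g)$ neurons, one for each node. At least $3m/4$ neurons are left over, and we call them spare. Since $\tanh$ is odd, replacing $(\mu_k,\bw_k)$ by $(-\mu_k,-\bw_k)$ preserves the network function, the dynamics, all distances and the singular values of $\bW_0$. We may therefore assume that $\mu_k=\varepsilon_g/\sqrt m$ for $k\in I_g$. We write $\bw_{s,k}$ for the $k$-th column of $\bW_s$.

\smallskip
\noindent\textbf{Inputs}. For each example $e$ define $\mathbf c_e\in\rbb^m$ by
\[
c_{e,k}=\begin{cases}b_{e,g}+\theta^0_g&\text{if }k\in I_g\text{ and }b_{e,g}\ne\infty,\\ H&\text{if }k\in I_g\text{ and }b_{e,g}=\infty,\\ \pm H&\text{if }k\text{ is spare.}\end{cases}
\]
We call neuron $k$ active on $e$ in the first case, and saturated on $e$ otherwise. The signs for the spare neurons are chosen one at a time, so that each new term of $\sum_k\mu_k\sigma(c_{e,k})$ opposes the sum so far. There are enough spare neurons to cancel the others, so
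\begin{equation}\label{balance}
\Big|\sum_k\mu_k\sigma(c_{e,k})\Big|\le m^{-1/2}.
\end{equation}
We have $\sigma'(b_j),\sigma'(b_j')\ge h_j^5\ge m^{-5/2}$ and $\sigma'(b)\le4\exp(-2|b|)$. Hence all finite offsets have absolute value at most $2\log m$, and $\|\mathbf c_e\|_2\le\sqrt mH\le H^2$.

Let $\xi$ be a unit vector orthogonal to the columns of $\bW_0$, and let $\chi_e=\bW_0(\bW_0^\top\bW_0)^{-1}\mathbf c_e$. Then
\begin{equation}\label{chi}
\bW_0^\top\xi=0,\qquad\langle\xi,\chi_e\rangle=0,\qquad\bW_0^\top\chi_e=\mathbf c_e,\qquad\|\chi_e\|_2\le H^{-6}.
\end{equation}
With $\omega=(1-H^{-12})^{1/2}$, set $\bx_e=\omega\xi+\chi_e$. Then $\|\bx_e\|_2\le1$ and $\langle\bw_{0,k},\bx_e\rangle=c_{e,k}$.

The proof uses $\bW_0$ only through \eqref{chi}. If we are free to choose $\bW_0$, we can satisfy \eqref{chi} in dimension $4J+1$ by taking $\xi$ and the vectors $H^6\chi_e$ to be an orthonormal basis. This justifies the claim in Remark \ref{rem:init}.

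\smallskip
\noindent\textbf{Labels}. Let $\bw_k^*=\bw_{0,k}-\theta_g^0\,\xi/\omega$ for $k\in I_g$, and $\bw_k^*=\bw_{0,k}$ for spare $k$. An active neuron of $I_g$ then has $\langle\bw_k^*,\bx_e\rangle=b_{e,g}$. Set $y_e=f_{\bW^*}(\bx_e)$, and let $P$ give mass $p_e$ to $(\bx_e,y_e)$.

\smallskip
Run SGD along any sequence $e_0,\ldots,e_{H-1}$. The neurons of a group have the same output weight and the same initial preactivation on every example. By induction, they receive identical updates. We may thus define
\[
\vartheta_g(s)=\theta_g^0+\omega\langle\bw_{s,k}-\bw_{0,k},\xi\rangle\qquad(k\in I_g).
\]

\begin{lemma}[Simulation]\label{lem:sim}
The coordinatewise positive part $\theta(s)=\max\{\vartheta(s),0\}$ is an upper orbit starting at $\theta^0$. Moreover, for all $e$ and $s\le H$,
\begin{equation}\label{res}
\big|m^{-1/2}\big(f_{\bW_s}(\bx_e)-y_e\big)-r_e(\vartheta(s))\big|\le H^{-5}.
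\end{equation}
\end{lemma}
\begin{proof}
Write $\iota=H^{-5}$. Residuals are at most $2\sqrt m$ in absolute value, so a step moves each neuron by at most $2\eta\le1/3$. Hence $\|\bw_{s,k}-\bw_{0,k}\|_2\le H/3$. If $k\in I_g$ is active on $e$, then
\[
\big|\langle\bw_{s,k},\bx_e\rangle-b_{e,g}-\vartheta_g(s)\big|=\big|\langle\bw_{s,k}-\bw_{0,k},\chi_e\rangle\big|\le\iota.
\]
If $k$ is saturated on $e$, then $\langle\bw_{s,k},\bx_e\rangle$ and $\langle\bw_k^*,\bx_e\rangle$ have the same sign and absolute value at least $2H/3$. The difference of the two outputs and the value of $\sigma'$ are then at most $4\exp(-4H/3)\le\iota$. Averaging over the neurons gives \eqref{res}.

With $e=e_s$ and $k\in I_g$, the SGD update reads
\[
\vartheta_g(s+1)=\vartheta_g(s)-\eta\,\varepsilon_g\,m^{-1/2}\big(f_{\bW_s}(\bx_e)-y_e\big)\,\omega^2\sigma'(\langle\bw_{s,k},\bx_e\rangle).
\]
The factor $\omega^2\sigma'(\cdot)$ lies in $[0,1]$ and is within $2\iota$ of $\sigma'_{b_{e,g}}(\vartheta_g(s))$. Together with \eqref{res} and $|r_e|\le1$, this yields
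\begin{equation}\label{pseudo}
\|\vartheta(s+1)-F_{e_s}(\vartheta(s))\|_\infty\le3\eta\iota\le\iota.
\end{equation}

It remains to bound $\vartheta^-=\min\{\vartheta,0\}$. By \eqref{pseudo} and monotonicity, $\vartheta(s+1)\ge F_{e_s}(\vartheta^-(s))-\iota\mathbf1$. By the last claim of Lemma \ref{lem:mono}, $\kappa_s=\|\vartheta^-(s)\|_\nu$ therefore satisfies $\kappa_{s+1}\le\kappa_s+\kappa_s^3+\iota$. Since $\kappa_0=0$ and $(2H\iota)^3\le\iota$, induction gives $\kappa_s\le2s\iota$ for $s\le H$. All masses are at least $1/m$, so
\[
\|\theta(s)-\vartheta(s)\|_\infty\le2H\iota\sqrt m\le H^{-3}.
\]
By \eqref{pseudo} and the Lipschitz bound in Lemma \ref{lem:mono},
\[
\theta(s+1)\ge\vartheta(s+1)\ge F_{e_s}(\theta(s))-(2H^{-3}+\iota)\mathbf1\ge F_{e_s}(\theta(s))-\zeta\mathbf1.\qedhere
\]
\end{proof}

\subsection{Proofs of the Breakdown Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
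We first verify Assumption \ref{ass:real}. The teacher satisfies
\[
\|\bW^*-\bW_0\|_2^2=2m\nu_1(2h_1/\omega)^2\le32\gamma R^2\le R^2.
\]
At $\theta^0$, both residuals of latch $1$ vanish, because $\phi(2h_1)=\psi(2h_1)$. The only nonzero residual is that of lever $1$, which has absolute value at most $\nu_1h_1^2/5$ by \eqref{slope}. By \eqref{res},
\[
|f_{\bW_0}(\bx_e)-y_e|\le\frac{\sqrt m\,h_1^2}{2}=\frac{R^2}{2\sqrt m}\le\frac12\qquad\text{for all }e.
\]
Hence $\ell(\bW_0;\bz)\le R^4/(8m)\le1$, and \eqref{balance} gives $|y_e|\le1$.

Let $\hat p_e$ be the frequency of $e$ in $S$, and let $E$ be the event that $\hat p_e\in[p_e/2,2p_e]$ for all $e$. By \eqref{par2}, $\sum_e1/p_e\le4\sum_jN_j/\gamma_j\le8N_1/\gamma$. By \eqref{par1}, $n\ge2N_1/\gamma^2$. Lemma \ref{lem:bin} now shows that $E$ fails with probability at most $16\gamma\le\delta$. On $E$ we have $L\le2L_S$ everywhere, so the GD iterates satisfy
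\[
L(\bW_t)\le2L_S(\bW_t)\le2L_S(\bW_0)\le R^4/m.
\]
This proves (b).

Given $S$, the examples drawn by SGD are i.i.d.\ with law $\hat p$. By Proposition \ref{prop:chain} and Lemma \ref{lem:sim}, with probability at least $1-64\gamma\ge1-\delta$, the event $E$ holds and $\vartheta_{v_J}(t)\ge h_J$. Let $e$ be lever $J$. By \eqref{slope} and \eqref{res},
\[
|f_{\bW_t}(\bx_e)-y_e|\ge\sqrt m\,\big(\nu_J\sigma_{b_J}(h_J)-H^{-5}\big)\ge\sqrt m\Big(\frac{\gamma^7}{20}-H^{-5}\Big)\ge\frac{\gamma^7\sqrt m}{40}.
\]
Both $p_e$ and $\hat p_e$ are at least $\gamma^5/2$. So $L(\bW_t)$ and $L_S(\bW_t)$ are at least $\gamma^{19}m/6400\ge\gamma^{21}m\ge m/\Gamma$, which proves (a). For fresh examples, the same argument applies with $\hat p=p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) is Theorem \ref{thm:safe}, and the upper bound in (b) holds because $\ell\le2m$. For the lower bound, apply Theorem \ref{thm:main} with $\delta=1/2$, $H=T$ and any admissible $\bW_0$. At least half of the times $t<T$ satisfy $t\ge\Gamma m/R^2$, and each of them has $\ebb[L(\bW_t)]\ge m/(2\Gamma)$.
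\end{proof}

\end{document}
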